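# Exact error exponents for adaptive change-point estimation under Sobolev sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of a change in the mean of high-dimensional Gaussian vectors when the jump has Sobolev regularity. We determine the exact exponential order of the minimax probability of missing the change-point by a given distance. The result covers small and macroscopic distances, and jumps too weak for their direction to be estimated.

We then construct one estimator that attains this exponent without knowing the regularity, the size of the jump, the distance to the edges or the confidence level. Its only requirement is a signal of iterated-logarithm size, which we show to be necessary. This sharpens the adaptive theorem of Fischer and Picard by weakening the separation condition, removing the extra logarithms and identifying the optimal constant.

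## 1 Introduction

### 1.1 Smoothing and change-point localization

Suppose that $n$ curves or images are recorded in turn, and that their mean changes once, at time $n\tau$. After expansion on a basis, each record is a vector of dimension $d$ whose late coordinates contain mostly noise. The coordinates must then be weighted without knowing when the change occurs or how regular it is.

Fischer and Picard (2018) study this problem in a Gaussian model with noise level $\sigma$, a jump of norm $\Delta$ and regularity $s$. They truncate the vectors by Lepski's method and apply two-class $k$-means. Their main result, Theorem 2, assumes $\varepsilon<\tau<1-\varepsilon$ and states that
$$
\Delta^2\gtrsim \frac{\sigma^2\ln n}{n}\vee\Big(\frac{\sigma^2\ln (d\vee n)}{n}\Big)^{\frac{2s}{2s+1}}
\quad\Longrightarrow\quad
P\Big(|\hat\tau-\tau|\ge \kappa(\gamma,\varepsilon)\frac{\sigma^2\ln n}{n\Delta^2}\Big)\le n^{-\gamma}. \tag{1}
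$$
When the regularity is known, they also obtain a slower rate for weaker jumps. Three questions remain.

1. Which logarithms in (1) are needed?
2. What is the smallest possible probability of an error of a given size?
3. Can one procedure attain it for all regularities, locations and confidence levels?

Rates are well understood in neighbouring models. Korostelev and Lepski (2008) find the minimax rate for an unstructured high-dimensional jump. Verzelen et al. (2023) obtain exponential tails without logarithmic loss in dimension one. For sparse or dense jumps, see Enikeeva and Harchaoui (2019) and Liu et al. (2021) on testing, Pilliat et al. (2023) and Moen et al. (2024) on localization, and Wang and Shao (2020) on limit laws.

Exact error exponents have been studied for known distributions by Korostelev (1997) and Puhalskii and Spokoiny (1998). He et al. (2021) treat finite alphabets with training samples. The preprint arXiv:2612.49789 finds the fraction of the exponent that is lost when the jump has an unknown sparse support. To our knowledge, the exponent under a smoothness assumption has not been determined, even for known regularity.

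### 1.2 Main results and organization of the paper

Section 2 introduces the model, an explicit exponent $f_r$ and a lower bound. Section 3 constructs the estimator. Theorem 1 bounds its whole error distribution, for any jump and any location. Theorems 2 and 3 show that it attains the minimax exponent over Sobolev classes.

One consequence is that the smallest error achievable with probability $1-\alpha$ is
$$
(1+o(1))\,\frac{4\sigma^2\ln(1/\alpha)}{n\Delta^2\,\Phi_s(A)}, \tag{2}
$$
when $\alpha\to0$ and this quantity lies between the scales $1/n$ and $1$. Here $A$ is a signal-to-noise ratio per useful coordinate, and $\Phi_s(A)\in(0,1)$ is explicit. The limit $\Phi_s=1$ gives the classical value for known means. For macroscopic errors, (2) is replaced by a nonlinear exponent, which we also determine and attain.

The estimator is a bisection. At each cut, one martingale runs to the left and another to the right, and the search follows the one with the larger maximum. The error bound of this comparison has the exponent of the best test between $\tau$ and its mirror image in the cut. This is why one procedure is optimal at all distances.

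Several ingredients are borrowed:

- Mixture martingales go back to Robbins (1970).
- Conditioning at a candidate date is due to Worsley (1986), and Saha and Ramdas (2026) start test martingales there.
- We use blockwise Stein weights (Cavalier and Tsybakov, 2001), with a selection in the manner of Birgé and Massart (2001).
- The least favourable profile is the one found by Ermakov (2017) for signal detection.

Section 4 contains the proofs, and Section 5 the auxiliary inequalities.

## 2 Change-point model and error exponent

### 2.1 The model

Let $n\ge3$ and $\mathbb T=\{1/n,\dots,(n-1)/n\}$. We observe independent vectors
$$
Y_i\sim\mathcal N(\theta^-,\sigma^2I_d)\quad(i\le n\tau),\qquad Y_i\sim\mathcal N(\theta^+,\sigma^2I_d)\quad(n\tau<i\le n),
$$
where $\tau\in\mathbb T$ and $\theta^\pm$ are unknown and $\sigma$ is known. The jump and the normalized jump are
$$
\delta=\theta^+-\theta^-,\qquad \beta=\sqrt{n\tau(1-\tau)}\,\delta/\sigma .
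$$
We measure errors with
$$
D(t,t')=|\ell(t)-\ell(t')|,\qquad \ell(t)=\tfrac12\ln\tfrac t{1-t}.
$$
Since $dt/d\ell=2t(1-t)$ and $\ln(t(1-t))$ is 2-Lipschitz in $\ell$,
$$
D(t,\tau)<r\quad\Longrightarrow\quad|t-\tau|<2re^{2r}\tau(1-\tau). \tag{3}
$$
The letter $C$ denotes absolute constants, and subscripts indicate any dependence.

**Condition on the jump $[s,L,\Delta]$.** We have $\|\delta\|\ge\Delta>0$, and $\delta$ belongs to
$$
\Theta(s,L)=\Big\{\theta\in\mathbb R^d:\ \sup_{J\ge1}J^{2s}\sum_{j\ge J}\theta_j^2\le L^2\Big\}.
$$

Fischer and Picard assume $\theta^\pm\in\Theta(s,L)$, which implies $\delta\in\Theta(s,2L)$. Here the baseline is arbitrary.

### 2.2 The exponent and a lower bound

For $r>0$ and $v\ge0$, let $q=q_r=1-e^{-4r}$ and
$$
\varphi_r(y,v)=\frac12\ln(1-qy^2)+\frac v2\,\frac{qy(1-y)}{1-qy^2},\qquad f_r(v)=\max_{0\le y\le1}\varphi_r(y,v),\qquad g(v)=\frac{v^2}{1+v}.
$$
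The quantity $f_r(v)$ is the contribution to the exponent of a coordinate with squared signal $v$. The function $g$ is familiar from high-dimensional clustering (Ndaoud, 2022).

**Lemma 1.** *Let $v>0$ and $0<t\le1$.*

*(a) The function $\varphi_r(\cdot,v)$ is concave and vanishes at $0$. Its maximizer $y^*$ satisfies $\partial_y\varphi_r(y^*,v)=0$ and $\frac v{2(1+v)}\le y^*\le\frac1{1+e^{-2r}}$.*

*(b) Each $F\in\{f_r,g\}$ is convex and nondecreasing, with $t^2F(v)\le F(tv)\le tF(v)$. Moreover, $f_r(v)\le v/2$.*

*(c) We have $\frac{q_r}8g(v)\le f_r(v)\le\frac r2e^{8r}g(v)$.*

*(d) We have $t^2f_r(v)\le f_{tr}(v)\le f_r(v)$.*

Write $P_{\tau,\beta}$ for the law of the data when $\theta^-=-(1-\tau)\delta$ and $\theta^+=\tau\delta$.

**Proposition 1.** *Let $\tau_1,\tau_2\in\mathbb T$ with $D(\tau_1,\tau_2)=2r>0$, and let $v_1,\dots,v_d>0$. Let $\mathcal B\subset\mathbb R^d$ have probability at least $7/8$ under $\mathcal N(0,\operatorname{diag}v)$. Put $x=\sum_jf_r(v_j)$ and $\bar f=\max_jf_r(v_j)$. Every test $\phi$ with values in $\{1,2\}$, possibly randomized, satisfies*
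$$
\max_{i=1,2}\ \sup_{\beta\in\mathcal B}P_{\tau_i,\beta}(\phi\ne i)\ge\frac14\exp\Big(-x-\sqrt{32x(1+2\bar f)}\Big).
$$

### 2.3 The exponent of a Sobolev class

Set $p(x)=1\wedge x^{-2s-1}$ and
$$
N=\frac{n\tau(1-\tau)}{\sigma^2},\qquad T=\Big(\frac{(2s+1)L^2}{\Delta^2}\Big)^{\frac1{2s}},\qquad A=\frac{2s}{2s+1}\,\frac{N\Delta^2}T .
$$
Under $[s,L,\Delta]$ we have $\Delta\le L$, so $T\ge1$. The hardest jumps have $\beta_j^2$ of average size $Ap(j/T)$. Accordingly, define
$$
\mathcal E(r)=T\int_0^\infty f_r(Ap(x))\,dx,\qquad \Gamma=T\int_0^\infty g(Ap(x))\,dx=N\Delta^2\,\Phi_s(A),
$$
where
$$
\Phi_s(A)=\frac{2s}{2s+1}\int_0^\infty\frac{Ap(x)^2}{1+Ap(x)}\,dx .
$$

**Remark 1.**

1. The function $\Phi_s$ increases from $0$ to $1$, and $\frac{2s}{2s+1}\frac A{1+A}\le\Phi_s(A)\le\frac A{1+A}$.
2. As $r\to0$, Lemma 1(c) gives $\mathcal E(r)\sim r\Gamma/2$.
3. For fixed $r$, we have $\mathcal E(r)\sim(1-e^{-2r})\Gamma/4$ as $A\to\infty$, and $\mathcal E(r)\sim(1-e^{-4r})\Gamma/8$ as $A\to0$. The shapes differ, so no single effective jump size describes the whole error distribution.

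## 3 Adaptive estimation

### 3.1 Surrogate data

Let $\xi\sim\mathcal N(0,I_d)$ be independent of the data. For $t\in(0,1)$, write $nt=k+\nu$ with $k$ an integer and $0\le\nu<1$. Set
$$
S(t)=\sum_{i\le k}Y_i+\nu Y_{k+1}+\sigma\sqrt{\nu(1-\nu)}\,\xi,\qquad X(t)=\frac{t\sum_{i\le n}Y_i-S(t)}{\sigma\sqrt{nt(1-t)}} .
$$
On $\mathbb T$, this is the normalized CUSUM vector. For $a\in[0,\infty)^d$ and a cut $c\in(0,1)$, let
$$
\Lambda_a(x)=\prod_{j=1}^d(1+a_j)^{-1/2}\exp\frac{a_jx_j^2}{2(1+a_j)},\qquad M_a(c,t)=\frac{\Lambda_{ae^{2D(c,t)}}(X(t))}{\Lambda_a(X(c))}.
$$

### 3.2 Smoothing weights

A *block system* $\mathcal P$ is indexed by $m=2^i$, $i\ge0$, and $K\ge1$. It consists of the nonempty sets among
$$
\{(k-1)m+1,\dots,km\}\cap\{1,\dots,d\},\qquad k=1,\dots,K .
$$
Put $\operatorname{pen}(\mathcal P)=K+2\ln(i+2)$, so that $\sum_{\mathcal P}e^{-\operatorname{pen}(\mathcal P)}<1$. We use two kinds of weights.

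**Mixed weights.** Let $\Pi$ be the following sub-probability on vectors $a$. The system $\mathcal P$ receives mass $e^{-\operatorname{pen}(\mathcal P)}$. Given $\mathcal P$, the vector $a$ is zero outside the blocks and constant on each block, with independent values. Each value is $0$ with probability $1/2$. Otherwise it is $e^{-z}$, where $z$ has density $(1+z)^{-2}$ on $(0,\infty)$.

**Estimated weights.** For $x\in\mathbb R^d$ and a block $B$, let
$$
w_B=\big(1-|B|/\|x_B\|^2\big)_+,\qquad\hat b_B=w_B\|x_B\| .
$$
Choose $\hat{\mathcal P}$ maximizing
$$
\Big(\sum_{B\in\mathcal P}\hat b_B^2\Big)^{1/2}-52\sqrt{\operatorname{pen}(\mathcal P)},
$$
where the empty system is also allowed, with value $0$. Ties are broken in a fixed order. Set $w_j=w_B$ for $j\in B\in\hat{\mathcal P}$ and $w_j=0$ elsewhere. Finally, let $\hat a_j(x)=w_j/(2-w_j)$.

### 3.3 The procedure

Define
$$
\mathcal M(c,t)=\frac12M_{\hat a(X(c))}(c,t)+\frac12\int M_a(c,t)\,\Pi(da).
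$$
The cut $c$ *points right* if
$$
\max_{t\in\mathbb T,\,t\ge c}\mathcal M(c,t)>\max_{t\in\mathbb T,\,t\le c}\mathcal M(c,t),
$$
and *points left* otherwise.

Start from the interval $[-\ell_n,\ell_n]$, where $\ell_n=\frac12\ln(n-1)$. At each step, take the cut $c$ for which $\ell(c)$ is the midpoint, and keep the half to which $c$ points. The intervals shrink to a point, which defines $\ell(\hat\tau)$.

For a block system $\mathcal P$, put $v_B=\|\beta_B\|^2/|B|$ and
$$
\mathcal E_{\mathcal P}(r)=\sum_{B\in\mathcal P}|B|f_r(v_B),\qquad\Gamma_{\mathcal P}=\sum_{B\in\mathcal P}|B|g(v_B).
$$

**Theorem 1.** *Let $\tau\in\mathbb T$ and $\theta^\pm\in\mathbb R^d$ be arbitrary, and let $0<\eta<1$. Suppose that the block system $\mathcal P$ with indices $(m,K)$ satisfies*
$$
\Gamma_{\mathcal P}\ge\frac{CK}{\eta^2}\ln\frac{\ln(nm)}\eta . \tag{4}
$$
*Then, for every $r>0$,*
$$
P\big(D(\hat\tau,\tau)\ge r\big)\le\frac C\eta\exp\big(-(1-\eta)\,\mathcal E_{\mathcal P}(r)\big).
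$$

The iterated logarithm appears in the condition but not in the conclusion. It cannot be removed, just as in testing (Spokoiny, 1996; Liu et al., 2021; Verzelen et al., 2023).

**Proposition 2.** *Let $n\to\infty$, and let $m=m_n\le d$ be a power of two. Consider the parameters for which $\Gamma_{\mathcal P}\ge\frac14\ln\ln(nm)$ for some system $\mathcal P$ with one block, of size at most $m$. Over these parameters,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup P\big(D(\tilde\tau,\tau)\ge1\big)\ge\tfrac12 .
$$

**Remark 2.** The vector $\xi$ only serves to place cuts between observations. Replacing $\hat\tau$ by its conditional median given the data removes the randomization, and at most doubles each tail probability.

### 3.4 Consequences for Sobolev classes

**Theorem 2.** *Assume $[s,L,\Delta]$, and let $0<\eta<1$. If $\Gamma\ge C_{s,\eta}\ln\ln(nT)$, then for every $r>0$,*
$$
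P\big(D(\hat\tau,\tau)\ge r\big)\le\frac C\eta\exp\big(-(1-\eta)\,\mathcal E(r)\big).
$$

**Corollary 1.** *Assume $[s,L,\Delta]$, and let $0<\alpha\le1/2$. If $\Gamma\ge C_s\big(\ln(1/\alpha)+\ln\ln(nT)\big)$, then with probability at least $1-\alpha$,*
$$
|\hat\tau-\tau|\le C\,\frac{\sigma^2\ln(1/\alpha)}{n\Delta^2\,\Phi_s(A)} .
$$

**Remark 3.**

1. With $y=\ln(1/\alpha)+\ln\ln(nT)$, the condition of the corollary reads
$$
\Delta^2\gtrsim\frac yN\vee L^{\frac2{4s+1}}\Big(\frac{\sqrt y}N\Big)^{\frac{4s}{4s+1}} .
$$
It involves neither $d$ nor an assumption on the edges.
2. Under this condition, the fast rate $\sigma^2\ln(1/\alpha)/(n\Delta^2)$ holds as soon as $A\gtrsim1$, that is, $\Delta^2\gtrsim L^{2/(2s+1)}N^{-2s/(2s+1)}$. The factor $\ln(d\vee n)$ in (1) is therefore unnecessary. At a fixed confidence level, the error bound has no logarithm either.
3. The corollary contains (1). With a large enough constant, the hypothesis of (1) makes $A$ a large multiple of $\ln n$. Then $\Phi_s(A)\asymp1$ and $\Gamma\asymp AT$, so the corollary applies with $\alpha=n^{-\gamma}$.

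We now show that the exponent is exact. Fix $s>0$ and $0<\varepsilon<1/2$. Let $d,\sigma,L,\Delta$ depend on $n$, with $T\to\infty$ and $d/T\to\infty$. From here to the end of this section, $N,A,\Gamma,\mathcal E$ are computed at $\tau=\varepsilon$. We consider two problems.

**(I) Small errors.** The class is given by $\varepsilon\le\tau\le1-\varepsilon$ and $[s,L,\Delta]$. For integers $0\le h=o(n)$, an estimator $\tilde\tau$ *fails* if $|\tilde\tau-\tau|>h/n$. We round $\hat\tau$ to the nearest point of $\mathbb T$, and set
$$
x_n=\frac{(2h+1)\,\Delta^2\,\Phi_s(A)}{8\sigma^2}.
$$

**(II) Macroscopic errors.** The location $\tau\in\mathbb T$ is arbitrary, and $\sqrt{\tau(1-\tau)/(\varepsilon(1-\varepsilon))}\,\delta$ satisfies $[s,L,\Delta]$. For fixed $r>0$, an estimator *fails* if $D(\tilde\tau,\tau)\ge r$. We set $x_n=\mathcal E(r)$.

**Theorem 3.** *In both problems, for every $0<\eta<1$ and all large $n$,*
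$$
\inf_{\tilde\tau}\ \sup P(\tilde\tau\text{ fails})\ge C_{s,\eta}^{-1}\,e^{-(1+\eta)x_n}.
$$
*If $\Gamma/\ln\ln(nT)\to\infty$, then also, for all large $n$,*
$$
\sup P(\hat\tau\text{ fails})\le C_\eta\,e^{-(1-\eta)x_n}.
$$
*The suprema are over the class. The infimum is over all estimators, including those that know $s,L,\Delta,\varepsilon$ and the radius.*

**Remark 4.**

1. Solving $x_n=\ln(1/\alpha)$ in (I) gives (2). At the level $\alpha=n^{-\gamma}$, the best constant in (1) is thus $4\gamma/\Phi_s(A)$, and adaptation does not change it.
2. The choice $h=0$ gives the exponent of exact recovery.
3. Both thresholds of Remark 3 are sharp in this setting. The fast rate is lost when $A\to0$. If $\alpha\to0$ and $\Gamma=O(\ln(1/\alpha))$, no error $o(1)$ is achievable at level $\alpha$, because $x_n=o(\Gamma)$.
4. The parameters used for the lower bound in (I) also satisfy $\theta^\pm\in\Theta(s,L)$.

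## 4 Proofs

### 4.1 Structure of the surrogate data

Fix a cut $c$. For $t,t'\in\mathbb T\cup\{c\}$, the covariance of $S(t)$ and $S(t')$ is $n\sigma^2(t\wedge t')I_d$. A direct computation gives the classical Ornstein–Uhlenbeck form
$$
EX(t)=e^{-D(t,\tau)}\beta,\qquad\operatorname{Cov}(X(t),X(t'))=e^{-D(t,t')}I_d . \tag{5}
$$
Let $\tau\le t<t'$ and $\rho=e^{-D(t,t')}$. By (5),
$$
X(t')=\rho X(t)+\sqrt{1-\rho^2}\,Z, \tag{6}
$$
where $Z$ is standard normal and independent of the values of $X$ up to time $t$.

Next, $\Lambda_a(x)$ is the mean of $e^{\langle b,x\rangle-\|b\|^2/2}$ over $b\sim\mathcal N(0,\operatorname{diag}a)$. Hence
$$
E\,\Lambda_a\big(\rho x+\sqrt{1-\rho^2}Z\big)=\Lambda_{\rho^2a}(x). \tag{7}
$$

For $c\neq\tau$, let $\pi(c)$ be the probability that $c$ points away from $\tau$.

**Lemma 2.** *We have $\pi(c)\le E[1/\mathcal M(c,\tau)]$.*

*Proof.* By symmetry, assume $\tau<c$. Condition on the values of $X$ up to time $c$. By (6) and (7), $(\mathcal M(c,t))_{t\ge c}$ is a positive martingale starting from a value at most $1$. If $c$ points right, its maximum exceeds $\mathcal M(c,\tau)$, which is fixed by the conditioning. Ville's inequality concludes. ∎

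### 4.2 Proof of Theorem 1

Let $\eta\le1/8$. We prove the bound with $1-8\eta$ in place of $1-\eta$, which suffices after rescaling $\eta$. The mixed weights handle distant cuts, and the estimated weights handle near cuts.

**Lemma 3.** *If $r=D(c,\tau)\le\ln n$, then*
$$
\pi(c)\le2e^{\operatorname{pen}(\mathcal P)}\Big(\frac{72\ln^2(nm)}\eta\Big)^K\exp\big(-(1-\eta)\mathcal E_{\mathcal P}(r)\big).
$$

*Proof.* Fix $a$, and put $a'=ae^{2r}$ and $y_j=a_j'/(1+a_j')$. Conditioning on $X(\tau)$ and using (7), we get
$$
E\frac1{M_a(c,\tau)}=E\frac{\Lambda_{a'e^{-4r}}(X(\tau))}{\Lambda_{a'}(X(\tau))}
=\prod_j(1-qy_j)^{-1/2}\,E\exp\Big(-\frac{qy_j(1-y_j)}{1-qy_j}\,\frac{X_j(\tau)^2}2\Big).
$$
Since $X(\tau)\sim\mathcal N(\beta,I_d)$, formula (14) gives
$$
E\frac1{M_a(c,\tau)}=\exp\Big(-\sum_j\varphi_r(y_j,\beta_j^2)\Big). \tag{8}
$$
The function $\varphi_r$ is affine in its second argument. When $a$ is constant on a block $B$, that block therefore contributes $|B|\varphi_r(y_B,v_B)$ to the sum. We select a set of good values on each block.

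If $v_B\le1/m$, take $a_B=0$. This has probability $1/2$, and $|B|f_r(v_B)\le1/2$.

If $v_B>1/m$, Lemma 1(a) gives $1/(4m)\le y^*\le1/(1+e^{-2r})$. So $y^*$ corresponds to $a_B=e^{-z^*}$ with $0\le z^*\le2r+\ln(4m)$. For $z\in[z^*,z^*+\eta]$ we have $y_B\in[(1-\eta)y^*,y^*]$. By concavity, $\varphi_r(y_B,v_B)\ge(1-\eta)f_r(v_B)$. These values have probability at least
$$
\frac\eta2\big(2+2\ln n+\ln(4m)\big)^{-2}\ge\frac\eta{72\ln^2(nm)} .
$$

Let $\mathcal S$ be the product of the selected sets. Jensen's inequality gives
$$
E\Big[\Big(\int M_a\,d\Pi\Big)^{-1}\Big]\le\Pi(\mathcal S)^{-1}\sup_{a\in\mathcal S}E[1/M_a].
$$
A block of the first kind costs a factor at most $2e^{1/2}$, which is less than $72\ln^2(nm)/\eta$. The result follows from (8) and Lemma 2. ∎

**Lemma 4.** *If $r=D(c,\tau)\le\eta/250$ and $\Gamma_{\mathcal P}\ge C\operatorname{pen}(\mathcal P)/\eta^2$, then*
$$
\pi(c)\le4\exp\big(-(1-5\eta)\,r\,\Gamma_{\mathcal P}/2\big).
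$$

*Proof.* **Step 1: reduction to a quadratic loss.** Put $u=e^{2r}-1$, so that $2r\le u\le\eta/64$. Write $x=X(c)=\mu+Z$, where $\mu=e^{-r}\beta$ and $Z$ is standard normal. By (5), given $x$, the vector $x'=e^rX(\tau)$ has law $\mathcal N(x+u\mu,uI_d)$.

With $\lambda_j=\hat a_j/(1+\hat a_j)=w_j/2$, we have
$$
M_{\hat a}(c,\tau)=\prod_j(1+\lambda_ju)^{-1/2}\exp\Big(\frac{\lambda_jx_j'^2}{2(1+\lambda_ju)}-\frac{\lambda_jx_j^2}2\Big).
$$
Formula (14) then yields
$$
\ln E\Big[\frac1{M_{\hat a}(c,\tau)}\,\Big|\,x\Big]=\sum_j\Big\{\frac12\ln\Big(1+\frac{w_j^2u^2}{4(1+w_ju)}\Big)+\frac u4\Big(\frac{(w_jx_j-\mu_j)^2}{1+w_ju}-\mu_j^2\Big)\Big\}\le\frac u4W, \tag{9}
$$
where $W=\sum_j\big(w_j^2x_j^2-2w_jx_j\mu_j+uw_j^2/2\big)$.

Set $b'_B=\langle\mu_B,x_B\rangle/\|x_B\|$. Since $|B|w_B^2\le\hat b_B^2$,
$$
W\le\sum_{B\in\hat{\mathcal P}}\Big(-(1-u/2)\,\hat b_B^2+2\hat b_B(\hat b_B-b_B')\Big). \tag{10}
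$$

**Step 2: uniform control of the blocks.** Let $R_B=(|B|+\|\mu_B\|^2)^{1/2}$ and
$$
b_B=R_B-|B|/R_B=\|\mu_B\|^2/R_B .
$$
The map $z\mapsto(z-|B|/z)_+$ is 2-Lipschitz on $(0,\infty)$, so $|\hat b_B-b_B|\le2\big|\|x_B\|-R_B\big|$. Moreover,
$$
b_B'-b_B=\frac{\langle\mu_B,Z_B\rangle}{R_B}+\frac{b_B'}{R_B}\big(R_B-\|x_B\|\big),\qquad|b_B'|\le R_B .
$$
For a system $\mathcal Q$, let $\|\cdot\|_{\mathcal Q}$ be the Euclidean norm over its blocks. Both $\|\hat b-b\|_{\mathcal Q}$ and $\|\hat b-b'\|_{\mathcal Q}$ are at most
$$
F_{\mathcal Q}=3\Big(\sum_{B\in\mathcal Q}(\|x_B\|-R_B)^2\Big)^{1/2}+\Big(\sum_{B\in\mathcal Q}\frac{\langle\mu_B,Z_B\rangle^2}{R_B^2}\Big)^{1/2}.
$$
This is a 4-Lipschitz function of $Z$. Also,
$$
E(\|x_B\|-R_B)^2\le\operatorname{Var}(\|x_B\|^2)/R_B^2\le4,
$$
so $EF_{\mathcal Q}\le7\sqrt{\operatorname{pen}(\mathcal Q)}$.

Let $\Xi=\sup_{\mathcal Q}\big(F_{\mathcal Q}-13\sqrt{\operatorname{pen}(\mathcal Q)}\big)_+$. Gaussian concentration and a union bound give $P(\Xi>z)\le e^{-z^2/32}$. Hence $Ee^{\Xi^2/64}\le2$.

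**Step 3: the selected system.** Put $G=\|\hat b\|_{\hat{\mathcal P}}$, $G_0=52\sqrt{\operatorname{pen}(\hat{\mathcal P})}$ and $H=G-G_0\ge0$. All three are zero if $\hat{\mathcal P}$ is empty. By (10) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
W&\le-(1-u/2)G^2+GG_0/2+2G\Xi\\
&\le-(1-u/2)H^2-G_0^2/4+2H\Xi+2G_0\Xi\\
&\le-(1-2\eta)H^2+2\Xi^2/\eta .
\end{aligned}
$$
By the definition of $\hat{\mathcal P}$, we have $\|b\|_{\mathcal P}\le H+65\sqrt{\operatorname{pen}(\mathcal P)}+\Xi$. Therefore
$$
H^2\ge(1-\eta)\|b\|_{\mathcal P}^2-\eta^{-1}\big(C\operatorname{pen}(\mathcal P)+2\Xi^2\big).
$$
Furthermore, $\|b\|_{\mathcal P}^2=\sum_B|B|g(e^{-2r}v_B)\ge(1-\eta)\Gamma_{\mathcal P}$. The assumption on $\Gamma_{\mathcal P}$ now gives
$$
W\le-(1-5\eta)\Gamma_{\mathcal P}+4\Xi^2/\eta .
$$
Insert this in (9), use $2r\le u\le\eta/64$, and apply Lemma 2. ∎

**End of the proof.** By symmetry, it suffices to bound the probability of $\{\ell(\hat\tau)\ge\ell(\tau)+r\}$. We may assume that $\ell(\tau)+r\le\ell_n$, since the event is otherwise empty.

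We may also assume that $r\Gamma_{\mathcal P}\ge1/2$. Indeed, (4) ensures $\Gamma_{\mathcal P}\ge4$. So if $r\Gamma_{\mathcal P}<1/2$, then $r<1/8$ and $\mathcal E_{\mathcal P}(r)\le1$ by Lemma 1(c), and the bound is trivial.

Let $j$ be the first step at which the length $\lambda=2^{1-j}\ell_n$ of the search interval is at most $\eta r$. Then $\lambda>\eta r/2$. On the event considered, the left endpoint of this interval is at least $\ell(\tau)+(1-\eta)r$. This endpoint corresponds to a cut that pointed right.

The probability is thus at most $\sum_c\pi(c)$, where the sum runs over the cuts of the deterministic grid $\ell(c)\in-\ell_n+\lambda\mathbb Z$ lying at distance at least $r_1=(1-\eta)r$ to the right of $\tau$. Their number is at most $2^j\le4\Gamma_{\mathcal P}\ln(n)/\eta$.

*Near cuts.* Suppose some of these cuts lie within distance $\eta/250$ of $\tau$. By Lemma 4, they contribute at most
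$$
4\sum_{i\ge0}\exp\Big(-(1-5\eta)\frac{\Gamma_{\mathcal P}}2\Big(r_1+\frac{i\eta r}2\Big)\Big)\le\frac C\eta\exp\Big(-(1-5\eta)\frac{r_1\Gamma_{\mathcal P}}2\Big).
$$
Here $r_1\le\eta/250$, so Lemma 1(c,d) gives $r_1\Gamma_{\mathcal P}/2\ge(1-\eta)^3\mathcal E_{\mathcal P}(r)$. The contribution is at most $C\eta^{-1}e^{-(1-8\eta)\mathcal E_{\mathcal P}(r)}$.

*Distant cuts.* At a distance $r'>\eta/250$, Lemma 1(c) gives $\eta\,\mathcal E_{\mathcal P}(r')\ge\eta^2\Gamma_{\mathcal P}/1000$. By (4), this exceeds
$$
\operatorname{pen}(\mathcal P)+K\ln\frac{72\ln^2(nm)}\eta+\ln\frac{8\Gamma_{\mathcal P}\ln n}\eta .
$$
It therefore absorbs both the prefactor in Lemma 3 and the number of cuts. The distant cuts contribute at most $e^{-(1-2\eta)\mathcal E_{\mathcal P}(r_1)}\le e^{-(1-4\eta)\mathcal E_{\mathcal P}(r)}$. ∎

### 4.3 Proof of Theorem 2 and Corollary 1

The definitions give
$$
AT\int_0^\infty p=N\Delta^2,\qquad AT^{2s+1}=2sNL^2 . \tag{11}
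$$
Under $[s,L,\Delta]$, it follows that for every real $x\ge1$,
$$
\sum_{j\le Tx}\beta_j^2\ge N\Delta^2-NL^2(Tx)^{-2s}=AT\int_0^xp . \tag{12}
$$

Let $m$ be the largest power of two not exceeding $1\vee\eta T$. Put $x_0=1\vee(2s\eta)^{-1/(2s)}$ and $K=\lceil2x_0T/m\rceil$. Then $m\le T$ and $K\le C_{s,\eta}$. Let $\mathcal P$ be the corresponding system.

Define the step function $v$ to be $\|\beta_B\|^2/m$ on $((k-1)m,km]$, where $B$ is the $k$th block, and zero if that block is empty. For $T\le z\le x_0T$,
$$
\int_0^{(1+\eta)z}v\ge\sum_{j\le z}\beta_j^2 .
$$
This is clear if $m=1$. Otherwise it holds because $[z,(1+\eta)z]$ contains a multiple of $m$.

Set $\tilde v(x)=v((1+\eta)Tx)$ and $A'=A/(1+\eta)$. By (12),
$$
\int_0^x(\tilde v-A'p)\ge0\qquad\text{for }1\le x\le x_0 .
$$
Let $F$ be $f_r$ or $g$. The function $F'(A'p)$ is nonnegative, nonincreasing and constant on $(0,1]$. On $(0,x_0]$, it is thus a positive mixture of indicators of intervals $(0,x]$ with $1\le x\le x_0$. Convexity gives
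$$
\int_0^{x_0}F(\tilde v)-\int_0^{x_0}F(A'p)\ge\int_0^{x_0}F'(A'p)(\tilde v-A'p)\ge0 .
$$
Moreover,
$$
\int_{x_0}^\infty F(A'p)\le F(A')\frac{x_0^{-2s}}{2s}\le\eta\int_0^\infty F(A'p).
$$
By Lemma 1(b), which also accounts for a last block shorter than $m$,
$$
\sum_{B\in\mathcal P}|B|F(v_B)\ge(1+\eta)T\int_0^{x_0}F(\tilde v)\ge\frac{1-\eta}{1+\eta}\,T\int_0^\infty F(Ap).
$$
So $\Gamma_{\mathcal P}\ge(1-2\eta)\Gamma$, and $\mathcal E_{\mathcal P}(r)\ge(1-2\eta)\mathcal E(r)$ for all $r$. Theorem 2 follows from Theorem 1, after replacing $\eta$ by $\eta/3$.

For the corollary, take $\eta=1/2$ and $r=C_1\ln(1/\alpha)/\Gamma$. Choose $C_s$ large enough that $r\le1/4$. Then $\mathcal E(r)\ge q_r\Gamma/8\ge r\Gamma/4$. The probability in Theorem 2 is at most $\alpha$ for a large absolute $C_1$, and (3) concludes. ∎

### 4.4 Proof of Proposition 1

We use a change of measure of the type introduced by Shannon et al. (1967).

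For $\tau\in\mathbb T$, we can write $X(\tau)=\sigma^{-1}\sum_iu_i(\tau)Y_i$ with a unit vector $u(\tau)\in\mathbb R^n$. Under $P_{\tau,\beta}$, we have $EY_i=\sigma u_i(\tau)\beta$. With $a_\pm=\sqrt{(1\pm e^{-2r})/2}$, the pair
$$
U=\frac{X(\tau_1)+X(\tau_2)}{2a_+},\qquad V=\frac{X(\tau_1)-X(\tau_2)}{2a_-}
$$
is therefore sufficient. We may take $\phi$ to be a randomized function of $(U,V)$.

By (5), $U$ and $V$ are independent, with laws $\mathcal N(a_+\beta,I_d)$ and $\mathcal N(\pm a_-\beta,I_d)$. The sign is $+$ under $\tau_1$ and $-$ under $\tau_2$. Since $2a_+a_-=\sqrt q$, formula (15) gives
$$
E_{\tau_1,\beta}\exp(-\sqrt q\,yU_jV_j)=\exp\big(-\varphi_r(y,\beta_j^2)\big). \tag{13}
$$

Let $\mathbb P_i$ be the joint law of $(\beta,U,V)$ under $\tau_i$, when $\beta\sim\mathcal N(0,\operatorname{diag}v)$. Let $y_j$ maximize $\varphi_r(\cdot,v_j)$. Define $\mathbb Q_1$ by
$$
\ln\frac{d\mathbb Q_1}{d\mathbb P_1}=\mathcal L=\sum_j\big(\varphi_r(y_j,\beta_j^2)-\sqrt q\,y_jU_jV_j\big).
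$$
By (13), $\mathbb Q_1$ is a probability under which $\beta$ keeps its law. It is centered Gaussian, and the triples $(\beta_j,U_j,V_j)$ are independent.

Differentiating (13) in $y$ gives $\sqrt q\,E_{\mathbb Q_1}[U_jV_j\mid\beta]=\partial_y\varphi_r(y_j,\beta_j^2)$. This is affine in $\beta_j^2$, so
$$
\sqrt q\,E_{\mathbb Q_1}[U_jV_j]=\partial_y\varphi_r(y_j,v_j)=0 .
$$
Hence $U$ and $V$ are independent under $\mathbb Q_1$, and the $j$th term of $\mathcal L$ has mean $f_r(v_j)$. By Lemma 5 of the Appendix, $\mathcal L$ has mean $x$ and variance at most $4x(1+2\bar f)$.

The map $V\mapsto-V$ sends $\mathbb P_1$ to $\mathbb P_2$. It sends $\mathbb Q_1$ to a law $\mathbb Q_2$ with the same $(U,V)$-marginal. Consequently $\mathbb Q_i(\phi\ne i)\ge1/2$ for some $i$, say $i=1$.

Put $z=\sqrt{32x(1+2\bar f)}$. By Chebyshev's inequality,
$$
\mathbb P_1(\phi\ne1,\ \beta\in\mathcal B)\ge e^{-x-z}\,\mathbb Q_1(\phi\ne1,\ \beta\in\mathcal B,\ \mathcal L\le x+z)\ge e^{-x-z}\Big(\frac12-\frac18-\frac18\Big).
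$$
The left side is at most $\sup_{\beta\in\mathcal B}P_{\tau_1,\beta}(\phi\ne1)$. ∎

### 4.5 Proof of Theorem 3

**Upper bounds.** In (II), apply Theorem 2 with $L$ and $\Delta$ multiplied by $\sqrt{\varepsilon(1-\varepsilon)/(\tau(1-\tau))}$. This gives exactly the values of $T$ and $A$ computed at $\varepsilon$.

In (I), denote by a subscript $\tau$ the quantities computed at the true location. Then $A_\tau\ge A$ and $\Gamma_\tau\ge\Gamma$. Define $r$ by
$$
2re^{2r}\tau(1-\tau)=(h+1/2)/n .
$$
By (3), failure of the rounded estimator implies $D(\hat\tau,\tau)\ge r$ before rounding. Since $r\to0$ uniformly over the class,
$$
\mathcal E_\tau(r)\ge\frac{q_r}8\Gamma_\tau=(1-o(1))\frac{(2h+1)\Delta^2\Phi_s(A_\tau)}{8\sigma^2}\ge(1-o(1))\,x_n .
$$
Theorem 2 concludes.

**Lower bounds.** In (I), take $\tau_1=\lceil n\varepsilon\rceil/n$ and $\tau_2=\tau_1+(2h+1)/n$. In (II), take $\tau_1,\tau_2\in\mathbb T$ whose distance is at least $2r$ and tends to $2r$. Write $D(\tau_1,\tau_2)=2r_n$.

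In both cases, no value of an estimator succeeds for both locations, so an estimator defines a test. Also $\mathcal E(r_n)\le(1+o(1))x_n$. In (I), this follows from Lemma 1(c) and $r_n\sim(2h+1)/(4n\varepsilon(1-\varepsilon))$. In (II), it follows from Lemma 1(d).

Let $T'=(1-\eta)T$, $A'=(1-\eta)^{-1-s}A$ and $v_j=A'p(j/T')$. Draw $\beta_j=\sqrt{v_j}\,\zeta_j$, with independent standard normal $\zeta_j$. We check that the resulting parameters lie in the class with probability tending to one.

Since $T\to\infty$ and $d/T\to\infty$, (11) and Chebyshev's inequality give
$$
\|\beta\|^2=(1+o_P(1))(1-\eta)^{-s}N\Delta^2 .
$$
Choose $\lambda>0$ with $(2s+1)\lambda^{2s}=(1-\eta)^{2s}$. For $J\le\lambda T$,
$$
J^{2s}\sum_{j\ge J}\beta_j^2\le(\lambda T)^{2s}\|\beta\|^2=(1+o_P(1))(1-\eta)^sNL^2 .
$$
For $J>\lambda T$, use $v_j\le2s(1-\eta)^sNL^2j^{-2s-1}$. The strong law of large numbers and summation by parts give
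$$
2sJ^{2s}\sum_{j\ge J}j^{-2s-1}\zeta_j^2\longrightarrow1\quad\text{almost surely as }J\to\infty .
$$
So the same upper bound holds uniformly over $J>\lambda T$.

Thus the set $\mathcal B$ defined by
$$
\|\beta\|^2\ge(1-\eta)^{-s/2}N\Delta^2,\qquad\sup_JJ^{2s}\sum_{j\ge J}\beta_j^2\le(1-\eta)^{s/2}NL^2
$$
has probability tending to one. For $\beta\in\mathcal B$, both laws $P_{\tau_i,\beta}$ belong to the class. In (I), this holds for large $n$ because $\tau_i\to\varepsilon$.

Apply Proposition 1, and let $\bar x=T'\int_0^\infty f_{r_n}(A'p)$. By monotonicity and Lemma 1(b),
$$
x\le\bar x\le(1-\eta)^{-2-2s}\mathcal E(r_n),\qquad\bar f\le\bar x/T' .
$$
Hence $\sqrt{32x(1+2\bar f)}\le8/\eta+(\eta+8/\sqrt{T'})\bar x$. Since $\eta$ is arbitrary and $T'\to\infty$, the lower bound follows. ∎

### 4.6 Proof of Proposition 2

Let $G=\frac14\ln\ln(nm)$, and let $P_0$ be the law with all means zero. The locations $64^i/n\in\mathbb T$ are at mutual distances greater than $2$, and their number is of order $\ln n$. The likelihood ratio of $P_{\tau,\beta}$ with respect to $P_0$ is $\exp(\langle\beta,X(\tau)\rangle-\|\beta\|^2/2)$.

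If $m\le n$, take $\beta=(\sqrt{G+1},0,\dots,0)$. The block $\{1\}$ has $\Gamma_{\mathcal P}=g(G+1)\ge G$. Each location gives a Kullback–Leibler divergence $(G+1)/2$ with respect to $P_0$. Fano's inequality gives an error probability at least $7/8-o(1)$.

If $m>n$, draw $i$ uniformly among the $M\asymp\ln m$ integers with $\sqrt m\le2^i\le m/2$. Put $v=(4G2^{-i})^{1/2}$, which is at most $2$ for large $n$. Take $\beta_j=\pm\sqrt v$ with independent uniform signs for $2^i<j\le2^{i+1}$, and $\beta_j=0$ elsewhere. The block $\{1,\dots,2^{i+1}\}$ has $\Gamma_{\mathcal P}=2^{i+1}g(v/2)\ge G$.

For each location, the $\chi^2$ divergence of this mixture from $P_0$ is
$$
Ee^{\langle\beta,\beta'\rangle}-1\le e^{2G}/M\longrightarrow0,
$$
where $\beta'$ is an independent copy of $\beta$ and we used $\cosh v\le e^{v^2/2}$. Two locations are therefore asymptotically indistinguishable, and the error probability is at least $1/2-o(1)$. ∎

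## 5 Appendix: auxiliary inequalities

**Concentration.** If $F$ is $\lambda$-Lipschitz and $Z$ is a standard normal vector, then $P(F(Z)>EF(Z)+z)\le e^{-z^2/(2\lambda^2)}$ (Boucheron et al., 2013, Theorem 5.6). Ville's inequality states that a nonnegative martingale starting from at most $1$ reaches the level $z>0$ with probability at most $1/z$.

**Gaussian integrals.** For $Z\sim\mathcal N(\mu,\nu)$ and $\kappa\ge0$,
$$
Ee^{-\kappa Z^2/2}=(1+\kappa\nu)^{-1/2}\exp\Big(-\frac{\kappa\mu^2}{2(1+\kappa\nu)}\Big). \tag{14}
$$
For independent $U\sim\mathcal N(\mu_1,1)$ and $V\sim\mathcal N(\mu_2,1)$, and $|\omega|<1$,
$$
Ee^{-\omega UV}=(1-\omega^2)^{-1/2}\exp\frac{\omega^2(\mu_1^2+\mu_2^2)-2\omega\mu_1\mu_2}{2(1-\omega^2)} . \tag{15}
$$

**Lemma 5.** *Let $\mathbb P$ and $\mathbb Q$ be centered nondegenerate Gaussian laws. If $\ln(d\mathbb Q/d\mathbb P)$ has mean $k$ under $\mathbb Q$, then its variance under $\mathbb Q$ is at most $4k+8k^2$.*

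*Proof.* Let $\kappa_i$ be the eigenvalues of the covariance of $\mathbb Q$ relative to that of $\mathbb P$, and put $h_i=\kappa_i-1-\ln\kappa_i$. The mean is $\frac12\sum h_i$, and the variance is $\frac12\sum(\kappa_i-1)^2$. It remains to note that
$$
(\kappa_i-1)^2\le2(\kappa_i\vee1)h_i\le4h_i(1+h_i).\qquad∎
$$

**Proof of Lemma 1.** Put $\omega=\sqrt q\,y$. The coefficient of $v$ in $\varphi_r$ is
$$
\psi(y)=\frac{\omega(\sqrt q-\omega)}{2(1-\omega^2)}=\frac12-\frac{1-\sqrt q}{4(1-\omega)}-\frac{1+\sqrt q}{4(1+\omega)} .
$$
It is concave, vanishes at $0$, and is at most $1/2$.

(a) The function $\varphi_r(\cdot,v)$ is strictly concave. Its derivative has the sign of
$$
\frac v2(1-2y+qy^2)-y(1-qy^2).
$$
This is positive at $0$. It is negative at $y=1/(1+e^{-2r})$, where the first term vanishes. At its zero, $v(1/2-y)\le y$.

(b) The function $f_r$ is a maximum of nondecreasing affine functions, with $f_r(0)=0$ and slopes at most $1/2$. Also $\ln(1-qt^2y^2)\ge t^2\ln(1-qy^2)$ and $\psi(ty)\ge t\psi(y)$. Hence $\varphi_r(ty,tv)\ge t^2\varphi_r(y,v)$. The claims for $g$ are immediate.

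(c) The bounds $-z/(1-z)\le\ln(1-z)\le-z$ give
$$
\frac q2\,\frac{vy(1-y)-y^2}{1-qy^2}\le\varphi_r(y,v)\le\frac q2\big(e^{4r}vy(1-y)-y^2\big).
$$
Now use $\max_y\{vy(1-y)-y^2\}=g(v)/4$, together with $g(e^{4r}v)\le e^{8r}g(v)$ and $q\le4r$.

(d) By the implicit function theorem, the maximizer is smooth in $(r,v)$. Differentiating with $\omega$ held fixed and using (a), we get
$$
0\le\partial_rf_r(v)=v\psi(y^*)\,\frac{2e^{-4r}}{q(1-y^*)}\le\frac{2v\psi(y^*)}{e^{2r}-1}\le\frac{v\psi(y^*)}r .
$$
By (b), $f_r(v)/v^2$ is nonincreasing in $v$, so $v\psi(y^*)=vf_r'(v)\le2f_r(v)$. Thus $f_r(v)/r^2$ is nonincreasing in $r$. ∎
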